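# On the limits of unifying control barrier and Lyapunov functions through the QP cost, with an application to quadrotor hovering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Gemert, Lazar and Weiland proposed to make a control barrier function (CBF) safety filter stabilizing by weighting its quadratic program (QP) with the gradient of a control Lyapunov function (CLF). We determine how far this idea extends to several inputs. We consider controllable linear systems whose two largest controllability indices are at least three and two. The CLF is quadratic, and it is assumed decoupled if there are only two inputs. The CBFs are concave and share with the CLF a control of gain at most $M$ that achieves a fixed, sufficiently small decay rate. We construct one such CBF that defeats every filter whose nominal input is bounded by $\ell\ge1$ and whose correction is within a factor $\kappa\ge1$ of the smallest safe one, provided $\kappa\ell$ is below a constant times $M$. For each of these filters, an open set of safe states fails to converge. Hence a positive definite weight used with Sontag's formula needs a worst-case condition number of order $M^2$, even if it is tailored to the CBF. A regularization of the proposed weight attains this order. The results apply to a quadrotor linearized at hover.

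## I. Introduction

A safety filter replaces a nominal input by the nearest input that satisfies a CBF inequality [1]. Even if the nominal controller decreases a CLF, as Sontag's formula [2] does, the filtered controller need not. The most favorable situation arises when the CLF and the CBF have the control sharing property [3] on the whole safe set. Universal formulas that enforce both inequalities are then available [4], [5]. It is natural to ask whether an ordinary filter with a well chosen cost does the same job.

In [6], van Gemert, Lazar and Weiland weight the deviation from Sontag's formula by $L_gW^\top L_gW$, where $W$ is the CLF. Every minimizer then decreases $W$ whenever a safe input can. Earlier, a domain of attraction for filtered controllers was estimated in [7]. In [8], a linear CLF penalty was shown to steer compatible sublevel sets into a prescribed neighborhood of the origin, once the penalty exceeds a threshold that depends on the CBF. On the negative side, QPs with a relaxed CLF constraint can create undesired equilibria [9], [10]. The work closest to ours is [11]. It exhibits limit cycles, stable undesired equilibria in a convex safe set for particular designs, and a nonconvex obstacle that produces such equilibria for every stabilizing nominal controller. Linear systems with affine CBFs are analyzed in [12], [13]. To our knowledge, no lower bound is known that covers all weights and nominal controllers when the safe set is convex and control sharing holds throughout it.

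In this paper we prove such a bound. We first observe that the weight of [6] is singular when there are several inputs, and that it can force unbounded inputs. For linear systems with a quadratic CLF, a regularization repairs this. Its condition number is $O(M^2)$, where $M$ is the gain of a shared control with a fixed decay rate. Our main result shows that this order cannot be improved, under a structural assumption on the system and the CLF and for a sufficiently small rate. The bound concerns actual trajectories, so choosing another Lyapunov function does not avoid it. It also yields lower bounds on the penalties used in [1], [8], [10].

The proof builds a convex safe set in which the filter behaves like a backlash element. The backlash sustains a fast oscillation that keeps the filter intervening, and the boundary is shaped so that these interventions hold the state away from the origin. Self-excited oscillation due to backlash is a known phenomenon, see [14], as is the link between safety filters and projected dynamics [15]. The new step is to make the oscillation survive every filter in the class while retaining control sharing.

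Finally, we verify the structural assumption for controllable systems whose two largest controllability indices are at least three and two. It holds for every quadratic CLF if there are at least three inputs, and for decoupled ones if there are two. This covers the usual hover models of a quadrotor.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\operatorname{cond}Q=|Q||Q^{-1}|$. Consider the system
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad \operatorname{rank}B=m, \tag{1}$$
with a quadratic CLF. We choose state coordinates in which this CLF is $W(x)=|x|^2/2$. With $a(x)=x^\top Ax$ and $b(x)=x^\top B$, the CLF property reads
$$x\ne0,\quad b(x)=0\quad\Longrightarrow\quad a(x)<0. \tag{2}$$
Sontag's formula is
$$u_{son}=-\frac{a+\sqrt{a^2+|b|^4}}{|b|^2}\,b^\top,$$
with $u_{son}=0$ where $b=0$. It is smooth away from the origin [2] and homogeneous of degree one. By homogeneity and Finsler's lemma, there are $L,\mu_0>0$ and a matrix $K_0$ such that $|u_{son}|\le L|x|$ and both $u_{son}$ and $K_0x$ give $\dot W\le-\mu_0|x|^2$.

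Fix a continuous, strictly increasing $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$. A barrier function $h$ defines the safe set and the safe inputs
$$\mathcal C=\{x:h(x)\ge0\},\qquad \mathcal U_h(x)=\{u:\nabla h(x)^\top(Ax+Bu)\ge-\alpha(h(x))\}.$$

**Definition II.1.** The class $\mathcal H(\mu,M)$ consists of the concave $C^2$ functions $h$ with $h(0)>0$ such that every $x\in\mathcal C$ admits an input $u$ with
$$|u|\le M|x|,\qquad x^\top(Ax+Bu)\le-\mu|x|^2,\qquad \nabla h(x)^\top(Ax+Bu)>-\alpha(h(x)).$$

This is control sharing with gain $M$ and rate $\mu$. For such $h$, the domain of attraction proposed in [6] is all of $\mathcal C$.

### A. CBF-QP

Let $k$ be a nominal input, $p_0>0$ a penalty and $\alpha_W$ a class $\mathcal K$ function. We compare three designs.

**Weighted CBF-QP:**
$$\min_{u\in\mathcal U_h(x)}\ (u-k)^\top Q(u-k). \tag{3}$$

**CLF-CBF-QP** [1], [10], with the slack variable eliminated:
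$$\min_{u\in\mathcal U_h(x)}\ |u-k|^2+p_0\max\{0,\ a+bu+\alpha_W(W)\}^2. \tag{4}$$

**QP with a linear CLF penalty** [8]:
$$\min_{u\in\mathcal U_h(x)}\ \tfrac12|u|^2+p_0\,bu. \tag{5}$$

The following notion covers all three, provided $Q\succ0$ in (3).

**Definition II.2.** Let $\kappa,\ell\ge1$. An input $u\in\mathcal U_h(x)$ is *$(\kappa,\ell)$-filtered* at $x$ if there is a vector $k$ with
$$|k|\le\ell,\qquad |u-k|\le\kappa\operatorname{dist}(k,\mathcal U_h(x)).$$

No continuity is required, and both $u$ and $k$ may depend on $h$, on time and on the past.

### B. Motivating example and problem statement

The S-CBF-QP of [6] is (3) with $k=u_{son}$ and $Q=b^\top b$. Take $\dot x=u$ in $\mathbb R^2$, $h=1-x_1$ and $\alpha(h)=h/2$. The input $-x/2$ shows that $h\in\mathcal H(1/2,1/2)$.

Here $u_{son}=-x$. In terms of $w=u+x$, the problem is to minimize $(x^\top w)^2$ subject to $w_1\le(1+x_1)/2$. For $x_1<-1$ and $x_2\ne0$ the minimum is zero, so every minimizer satisfies
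$$|w_2|\ge\frac{|x_1||1+x_1|}{2|x_2|}.$$
No selection of minimizers stays bounded as $x_2\to0$. Thus the uniqueness and continuity statements in [6, Lemma III.1 and Corollary III.3], whose proof uses $Q\succ0$, do not extend to several inputs.

*Problem statement:* Can a positive definite weight give convergence from every safe state for all concave CBFs with the control sharing property? If not, how ill-conditioned must it be to handle $\mathcal H(\mu,M)$?

## III. Main results

We begin with the upper bound.

**Proposition III.1.** *Let $0<\mu\le\mu_0$, $M>0$ and*
$$Q_M(x)=b(x)^\top b(x)+\frac{\mu^2|x|^2}{(M+L)^2}I.$$
*For every $h\in\mathcal H(\mu,M)$, the solution of (3) with $k=u_{son}$ and $Q=Q_M$, set to zero at the origin, is continuous on $\mathcal C$. It keeps $\mathcal C$ invariant and gives $\dot W\le-\mu W$ there. For $x\neq0$,*
$$\operatorname{cond}Q_M(x)\le1+|B|^2(M+L)^2/\mu^2.$$

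*Proof.* At the origin, and at points of $\mathcal C$ where $B^\top\nabla h=0$, the input $u_{son}$ is strictly feasible. The solution therefore equals $u_{son}$ near these points. Elsewhere it is a projection onto a half-space in a positive definite metric, which is continuous in the data. So the feedback is continuous on a neighborhood of $\mathcal C$. It gives $\dot h>0$ where $h<0$, hence $\mathcal C$ is invariant.

Let $u$ be the solution and $\bar u$ the input of Definition II.1. Put $w=u-u_{son}$ and $\bar w=\bar u-u_{son}$. Optimality gives $w^\top Q_M(\bar w-w)\ge0$. Since $w^\top(\bar w-w)\le|\bar w|^2/4$, we obtain
$$(bw)(bw-b\bar w)\le\mu^2|x|^4/4.$$
If $a+bu>-\mu|x|^2/2$, both factors would exceed $\mu|x|^2/2$, which is impossible. The last claim follows from $|b|\le|B||x|$. ∎

The lower bound uses the following assumption, which is verified in Section IV.

**Assumption III.2.** There are a unit vector $x_*$ and a vector $c$ such that:

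(i) $Ax_*\in\operatorname{Im}B$, $x_*\notin\operatorname{Im}B$ and $c^\top x_*=0$;

(ii) $c^\top B=c^\top AB=0$, and the rows $c^\top A^2B$ and $x_*^\top B$ are linearly independent;

(iii) the following matrix has full row rank whenever $\operatorname{Re}s\ge0$:
$$\begin{bmatrix}A-sI&B\\ c^\top&0\\ x_*^\top&0\end{bmatrix}.$$

The output $y=c^\top x$ will oscillate, and the state will be trapped near $x_*$. The main theorem rests on four lemmas.

**Lemma III.3.** *Under Assumption III.2 there are linear coordinates $(y,\dot y,\ddot y,e,\zeta)$ and a feedback transformation $u=Kx+T(v_1,v_2)$, with $T$ invertible and $v_2\in\mathbb R^{m-1}$, such that*
$$\dddot y=v_1,\qquad \dot e=\beta^\top v_2,\qquad \dot\zeta=Z\zeta+\Gamma v_2+Fy, \tag{6}$$
$$x=ex_*+E\zeta+\ddot yg_0+\dot yg_1+yg_2,\qquad x_*^\top E=0,\quad x_*^\top g_0=0. \tag{7}$$
*Here $\Gamma^\top\Gamma=I$, and $\zeta^\top Z\zeta\le-z_0|\zeta|^2$ for some $z_0>0$. Moreover, there is a unit vector $\bar v$ with $\beta_0:=\beta^\top\bar v>0$ such that*
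$$p:=e+\bar v^\top\Gamma^\top Z^{-1}\zeta\qquad\text{satisfies}\qquad \dot p=\bar v^\top\Gamma^\top(\zeta+Z^{-1}Fy). \tag{8}$$

*Proof.* By (ii), choose $T=[T_1\ T_2]$ such that $c^\top A^2BT_1=1$, $x_*^\top BT_1=0$, and the columns of $T_2$ form a basis of $\ker c^\top A^2B$. Start with $K=-T_1c^\top A^3$, so that $\dddot y=v_1$. Set $A_K=A+BK$ and $g_j=A_K^jBT_1$.

The vector $x_R=x-\ddot yg_0-\dot yg_1-yg_2$ lies in $\mathcal R=\{y=\dot y=\ddot y=0\}$ and obeys
$$\dot x_R=A_Kx_R+BT_2v_2+yA_Kg_2.$$
By (i), $x_*\in\mathcal R$ and $A_Kx_*\in\mathcal R\cap\operatorname{Im}B=\operatorname{Im}BT_2$. Write $x_R=ex_*+E\zeta$, where the columns of $E$ form a basis of $\mathcal R\cap x_*^\perp$. Shifting $v_2$ by a multiple of $e$ removes $e$ from the right-hand side. Since $\beta^\top=x_*^\top BT_2\ne0$, a further shift by a linear function of $(\zeta,y)$ gives (6). The matrix $\Gamma$ is injective because $x_*\notin\operatorname{Im}B$.

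Let $\operatorname{Re}s\ge0$. By (iii), every complex $\zeta_0$ admits a solution of
$$(A-sI)x+Bu=E\zeta_0,\qquad c^\top x=x_*^\top x=0.$$
In the new coordinates this gives $y=\dot y=\ddot y=e=0$, $\beta^\top v_2=0$ and $(Z-sI)\zeta+\Gamma v_2=\zeta_0$. By the Hautus test, a feedback with values in $\beta^\perp$ makes $Z$ Hurwitz. Changes of basis in $\zeta$ and $v_2$ then give the stated properties of $Z$ and $\Gamma$.

The matrix $\Gamma^\top Z^{-\top}\Gamma$ has negative definite symmetric part. Hence the solution of $\Gamma^\top Z^{-\top}\Gamma\bar v=-\beta$ satisfies $\beta^\top\bar v>0$ and (8). Scaling $\zeta$ and $v_2$ by a common factor makes $|\bar v|=1$. ∎

The next lemma says that a loop with approximate backlash keeps oscillating. For $X\in\mathbb R^3$ we write $S=X_1+X_2+X_3$.

**Lemma III.4.** *There are absolute constants $a_0,\eta,T_0,\Lambda_0>0$ with $\eta<a_0<1/4$, and a nonempty open set $\mathcal X\subset\{|X|<1/4\}$, with the following property. Let $X$ be absolutely continuous on $[0,t_f]$, with $X(0)\in\mathcal X$, $X_1'=X_2$ and $X_2'=X_3$. Suppose that:*

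*(a) $|S|\le1+\eta$;*

*(b) for $\sigma=\pm1$, if $\sigma S\le1-\eta$ on an interval $[s,t]$ of length at most $T_0$, then $\sigma X_3(t)\ge\sigma X_3(s)-\eta$.*

*Then $|X|\le\Lambda_0$, and $\int_I|X_3'|\ge2a_0$ for every subinterval $I$ of length $2T_0$.*

*Proof.* The stable equation $X_1''+X_1'+X_1=S$, with $|S|\le2$ and $|X(0)|\le1$, gives an absolute bound $\Lambda_0\ge1$ on $|X|$. Set
$$a_0=\exp(-26)/18,\qquad \eta=a_0/7,\qquad T_0=4\Lambda_0/a_0+13,$$
and $\mathcal X=\{|X|<1/4,\ X_3>a_0,\ S<0\}$.

Suppose $X_3\ge a_0$ and $S\le0$ at a time $t_0\le t_f-T_0$. We show that $X_3\le-a_0$ and $S\ge0$ at some time in $[t_0,t_0+T_0]$. By symmetry these two events then alternate, and by continuity they cannot accumulate. This proves the lemma.

*Crossing.* Let $t_1$ be the first time after $t_0$ with $S=1-\eta$. Until then, (b) gives $X_3\ge a_0/2$. Since $|X_2|\le\Lambda_0$, the time $t_1$ exists and $t_1-t_0\le4\Lambda_0/a_0$.

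Let $t'$ be the last zero of $S$ before $t_1$, and put $z=1-X_1$. On $[t',t_1]$, condition (b) gives $|X_3-X_3(t_1)|\le\eta$. Hence $X_1+X_2=S-X_3$ increases by at least $1/2$ over this interval, while
$$(X_1+X_2)'(t)\le z(t_1)-\tfrac12a_0(t_1-t).$$
Integrating the positive part of the right-hand side yields $z(t_1)\ge\sqrt{a_0/2}$.

*Contact.* Let $t_2$ be the first time after $t_1$ with $z=3\eta$, or $t_1+13$ if that comes earlier. We claim $S>1-3\eta$ on $[t_1,t_2]$. Otherwise $S$ passes from $1-\eta$ to $1-3\eta$ on a subinterval where it stays between these values. There $(X_1+X_2)'=S-X_1\ge0$, and $X_3$ loses at most $\eta$ by (b). So $S$ loses at most $\eta$, a contradiction.

Thus $|z''+z'+z|=|1-S|\le3\eta$ on $[t_1,t_2]$. Write $(z,-z')=R(\cos\varphi,\sin\varphi)$ with $|\varphi|<\pi/2$. Then
$$R'\ge-R-3\eta,\qquad \varphi'=\frac{z'^2-zz''}{R^2}\ge\frac12-\frac{3\eta}{R}.$$
It follows that $R\ge\exp(-13)\sqrt{a_0/2}-3\eta\ge2a_0$ and $\varphi'\ge1/4$. Hence $t_2-t_1\le4\pi<13$, so $z(t_2)=3\eta$ and $z'(t_2)\le0$. At $t_2$ we therefore have $S>0$, $X_2\ge2a_0-3\eta$, and
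$$X_3=S-X_1-X_2\le7\eta-2a_0=-a_0.\qquad ∎$$

We now construct a convex set, of which the safe set will be a slight enlargement. The system $X_1'=X_2$, $X_2'=X_3$, $S'=-S$ has eigenvalues $-1$ and $(-1\pm i\sqrt3)/2$. Choose a quadratic norm $N=N(X)\ge|X|$ that satisfies $N'\le-N/2$ along it. Fix $\Lambda$ such that $|X|\le\Lambda_0$ implies $N<\Lambda/2$.

Given parameters $\gamma,\delta>0$ and $\theta,\Omega\ge1$, put
$$\lambda=z_0\gamma/2,\qquad \epsilon=\theta\delta,\qquad \omega=\Omega/\delta.$$
Define the scaled variables
$$X=\frac{(\omega^2y,\ \omega\dot y,\ \ddot y)}{\epsilon},\qquad \hat\zeta=\frac\zeta\delta,\qquad \hat p=\frac{p-1}{\delta^2}+\frac1\lambda,\qquad r=\Gamma^\top\hat\zeta+\hat p\,\bar v,$$
and the convex functions
$$\psi(r)=\sqrt{1+|r|^2}-1,\qquad \Phi=\tau\,(2\hat p+\psi(r)).$$
On the paraboloid $\mathcal P=\{\lambda\hat p+|\hat\zeta|^2/2\le1\}$ we have
$$\Phi/\tau\le2\hat p+|\hat p|+\sqrt{2-2\lambda\hat p},$$
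which tends to $-\infty$ at infinity in $\mathcal P$. We can therefore fix $\tau\in(0,1]$, depending only on $\lambda$, such that $\Phi\le1/2$ on $\mathcal P$.

On the region $N<\delta^{-1/2}$, put $\vartheta=1/(1-\sqrt\delta N)$ and
$$\begin{aligned}
f_1&=|\zeta|+\gamma N/\Lambda-\gamma e,\\
f_2&=\lambda(p-1)+\tfrac12\vartheta|\zeta|^2+\delta^2N/\Lambda,\\
f_3&=|S|+\Phi-1.
\end{aligned}$$
Let $\mathcal D$ be the set where all three are nonpositive. These functions are convex. For $f_2$, this is because a squared norm divided by a positive concave function is convex.

**Lemma III.5.** *There are $\gamma>0$, $\mu\in(0,\mu_0]$ and $\Omega_0,C_*\ge1$, depending only on the data of Lemma III.3, such that the following holds for all $\theta\ge1$, $\Omega\ge\Omega_0$ and all sufficiently small $\delta$. The set $\mathcal D$ is compact and convex and contains $0$. Each $x\in\mathcal D$ admits an input with*
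$$|u|\le C_*\theta\Omega|x|,\qquad x^\top(Ax+Bu)\le-\mu|x|^2,\qquad \nu^\top(Ax+Bu)\le0 \tag{9}$$
*for every outward normal $\nu$ of $\mathcal D$ at $x$.*

*Proof.* Constants $C$ are independent of $\theta,\Omega,\delta$, and also of $\gamma$ until it is fixed. The symbols $O$ and $o$ refer to $\delta\to0$ with the other parameters fixed. We take $\gamma$ small first and $\delta$ small last.

On $\mathcal D$ we have $|\zeta|\le\gamma e$, $N\le\Lambda e$ and $p\le1$. By (7) and (8),
$$0\le e\le2,\qquad |\zeta|+\epsilon N\le2\gamma e,\qquad e/2\le|x|\le2e,\qquad 1\le\vartheta\le2.$$
Thus $\mathcal D$ is compact. The inequality $f_2\le0$ implies $(\hat p,\hat\zeta)\in\mathcal P$, so $0\in\mathcal D$. At the origin we take $u=0$. Elsewhere $e>0$, and we take
$$v_1=-\epsilon\omega(S+X_2+X_3),\qquad v_2=-s\bar v,\qquad s=\lambda e+C_1\epsilon\omega N\,\frac{|\zeta|+\epsilon N}{e},$$
with $C_1$ chosen below. Then $\dot S=-\omega S$ and $\dot N\le-\omega N/2$. Since $\epsilon\omega=\theta\Omega$, the first inequality in (9) holds.

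The orthogonality relations in (7) give
$$\dot W\le-\beta_0es+C\epsilon Ne+C(|\zeta|+\epsilon N)(|\zeta|+s+\epsilon\omega N).$$
With this $C$, choose $C_1=2C/\beta_0$ and require $2C\gamma\le\beta_0/2$. For small $\gamma$,
$$\dot W\le-\big(\beta_0\lambda/2-2C\gamma^2-o(1)\big)e^2\le-\beta_0\lambda e^2/4.$$
This proves the second inequality, with $\mu=\min\{\mu_0,\beta_0\lambda/16\}$.

All $f_j$ are negative at the point $X=0$, $\zeta=0$, $\hat p=0$. So every outward normal is a nonnegative combination of subgradients of active constraints. It remains to show that the one-sided derivative $\dot f_j$ is nonpositive wherever $f_j=0$ in $\mathcal D$. We use the bound $|y|\le\epsilon N/\omega^2$.

**Case I:** $f_1=0$. For $\gamma\beta_0\le1$,
$$\begin{aligned}
\dot f_1&\le-z_0|\zeta|+2s+C|y|-\frac{\gamma\omega N}{2\Lambda}\\
&\le-z_0|\zeta|+2\lambda e-\Big(\frac\gamma{2\Lambda}-o(1)\Big)\omega N\\
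&\le-z_0\big(|\zeta|+\gamma N/\Lambda\big)+2\lambda e=0.
\end{aligned}$$

**Case II:** $f_2=0$. Since $|\zeta|\le4\lambda/z_0$, this equation gives $|1-e|\le C|\zeta|+O(\delta^2N)$. In particular $e\ge1/2$, and
$$|\lambda-\vartheta s|\le C\lambda|\zeta|+O\big(\sqrt\delta N+\delta\omega N(|\zeta|+\delta)\big).$$
By (6) and (8),
$$\dot f_2\le(\lambda-\vartheta s)\,\bar v^\top\Gamma^\top\zeta-z_0|\zeta|^2+C|y|-\frac{\omega N}{C}\big(\sqrt\delta|\zeta|^2+\delta^2\big).$$
Now fix $\gamma$ so that also $C\lambda\le z_0$. The first three terms then sum to at most
$$\omega N\cdot O\big(\delta^{3/2}|\zeta|+\delta|\zeta|^2+\delta^4\big).$$
The last term dominates this quantity, because $\sqrt\delta|\zeta|^2+\delta^2\ge2\delta^{5/4}|\zeta|$. Hence $\dot f_2\le0$.

**Case III:** $f_3=0$. Here $|S|=1-\Phi\ge1/2$. Also $|S|\le2N\le4\Lambda$, so $\Phi\ge1-4\Lambda$. On $\mathcal P$ this forces $|\hat p|+|\hat\zeta|\le C$. Consequently $e=1+o(1)$ and $s=\lambda+o(1)$. By (6) and (8), $|\dot\Phi|\le C/\delta$. Therefore $\dot f_3\le(C-\Omega/2)/\delta\le0$ once $\Omega_0\ge2C$. ∎

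The last lemma extends (9) to points outside $\mathcal D$. Superposing inputs along a decomposition of the state is familiar from convex hull constructions [16].

**Lemma III.6.** *In the setting of Lemma III.5, let $\bar x$ be the projection of $x\in\mathbb R^n$ onto $\mathcal D$, and let $\nu=x-\bar x$. There is an input with*
$$|u|\le(C_*\theta\Omega+|K_0|)|x|,\qquad x^\top(Ax+Bu)\le-\mu|x|^2,\qquad \nu^\top(Ax+Bu)\le-\mu|\nu|^2.$$

*Proof.* By the minimax theorem, it suffices to satisfy each convex combination of the last two inequalities by some input in the stated ball. For $t\in[0,1]$, put $z=(1-t)\nu+tx=\nu+t\bar x$, so that $x=z+(1-t)\bar x$. Since $0\in\mathcal D$, we have $\nu^\top\bar x\ge0$ and hence $|z|,|\bar x|\le|x|$.

Let $\bar u$ satisfy (9) at $\bar x$. The input $u=K_0z+(1-t)\bar u$ lies in the ball, and
$$z^\top(Ax+Bu)\le-\mu|z|^2-\mu t(1-t)|\bar x|^2=-\mu\big((1-t)|\nu|^2+t|x|^2\big).\qquad ∎$$

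We can now prove the lower bound.

**Theorem III.7.** *Let Assumption III.2 hold. There are $\mu\in(0,\mu_0]$ and $C_0>0$, depending only on $A,B,x_*,c$, with the following property. For all $\kappa,\ell\ge1$ and every neighborhood $\mathcal V$ of $x_*$, there exist a $C^\infty$ barrier*
$$h\in\mathcal H(\mu,\ C_0\kappa\ell)$$
*with compact safe set $\mathcal C$, and a nonempty open set $\mathcal O\subset\mathcal C$, such that the following holds. If a trajectory of (1) in $\mathcal C$ starts in $\mathcal O$, and its input is $(\kappa,\ell)$-filtered at almost every time at which $x\in\mathcal V$, then it never leaves $\mathcal V$. Neither $h$ nor $\mathcal O$ depends on $\alpha$.*

*Proof.* **Step 1: the trapping region.** Take $\gamma$ and $\mu$ from Lemma III.5. Let $q=(I-\Gamma\Gamma^\top)\hat\zeta$, so that $(X,r,\hat p,q)$ are affine coordinates. Define
$$\mathcal T=\{N\le\Lambda/2,\ |r|\le2\rho,\ |\hat p|\le3\rho,\ |q|\le6|Z|\rho/z_0\},$$
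$$\mathcal O=\{X\in\mathcal X,\ |r|<\rho,\ |\hat p|<\rho,\ |q|<\rho\}.$$
Fix $\rho\le\eta/16$ so small that $\lambda\hat p+|\hat\zeta|^2<1/2$ on $\mathcal T$. On $\mathcal T$ we then also have $|\Phi|\le\eta/2$ and $\psi(r)\le\eta/2$. Set
$$C_2=2|T||T^{-1}|,\qquad \theta=\frac{4C_2\kappa}{\tau\rho},\qquad \Omega=C_3\ell,$$
where $C_3\ge\Omega_0$ is chosen in Step 3, independently of $\kappa$ and $\ell$. For small $\delta$ we have $\mathcal T\subset\mathcal V$, and $f_1,f_2<0$ on $\mathcal T$. Also $\mathcal O\subset\mathcal D\cap\operatorname{int}\mathcal T$.

**Step 2: the barrier.** Let $d=\operatorname{dist}(\cdot,\mathcal D)$ and $d_0>0$. Let $\tilde d$ be the convolution of $d$ with a smooth probability density supported in a ball about $0$ of radius at most $d_0/4$. Choose a smooth concave $\phi$ with $\phi=1$ on $(-\infty,1]$, $\phi'<0$ on $(1,\infty)$ and $\phi(2)=0$. Then
$$h=\phi(\tilde d/d_0)$$
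is smooth and concave, equals $1$ on $\mathcal D$, and has a compact safe set.

Where $\tilde d\le d_0$, the input $K_0x$ meets Definition II.1. On the shell $d_0<\tilde d\le2d_0$, the input of Lemma III.6 gives $\nabla d^\top\dot x\le-\mu d_0/2$. These inputs are bounded on the shell, and $\nabla d$ is continuous outside $\mathcal D$. So they give $\dot h>0$ if the radius of convolution is small enough. Hence $h\in\mathcal H(\mu,C_0\kappa\ell)$ for every $\alpha$, with $C_0$ independent of $\kappa$, $\ell$ and $\mathcal V$.

We choose $d_0$, before the radius of convolution, so small that:

- $f_3\le\eta/2$ on $\mathcal C$;
- at points of the shell in $\mathcal T$, the unit vectors along $-B^\top\nabla h$ and $B^\top\nabla f_3$ differ by at most $1/(2\kappa)$.

The first requirement can be met because $f_3$ is Lipschitz. For the second, $\nabla\tilde d(x)$ is an average of unit normals of $\mathcal D$ at points within $3d_0$ of $x$. For small $d_0$, only $f_3$ is active at those points, and $|S|\ge1/2$ there. On each half-space $\pm S>0$ the gradient $\nabla f_3$ is Lipschitz, and
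$$J:=\epsilon\,T^\top B^\top\nabla f_3=\big(\operatorname{sign}S,\ \theta\tau\nabla\psi(r)\big)$$
has norm at least one. The difference of the two unit vectors therefore tends uniformly to zero with $d_0$.

**Step 3: inequalities obeyed by every filter.** Consider a trajectory as in the statement while it stays in $\mathcal T$. Let $k$ be as in Definition II.2, and put $w=(w_1,w_2)=T^{-1}(u-k)$. A prime denotes differentiation with respect to the fast time $\omega t$. By (6) and (8), $X_1'=X_2$, $X_2'=X_3$, and almost everywhere
$$\Big|X_3'-\frac{w_1}{\theta\Omega}\Big|\le\Delta,\qquad \Big|r'-\frac{w_2}{\Omega}\Big|\le\Delta,\qquad \Delta:=\frac{C\ell}{\Omega}=\frac{C}{C_3}. \tag{10}$$
For small $\delta$, the constant $C$ is independent of $\kappa$, $\ell$ and $C_3$. Fix $C_3$ so that $4\Delta T_0<\rho$.

If $w\ne0$, then $k\notin\mathcal U_h(x)$, so $x$ lies in the shell. Then $f_3>0$, and hence $|S|>1-\eta$. Since $u$ is safe,
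$$\nabla h^\top B(u-k)\ge|B^\top\nabla h|\operatorname{dist}(k,\mathcal U_h(x))\ge|B^\top\nabla h|\,|u-k|/\kappa.$$
By Step 2, this implies
$$J^\top w\le-\frac{|J||w|}{C_2\kappa}. \tag{11}$$

We draw two consequences. First, at times when $w=0$ or $\operatorname{sign}S=\sigma$, (10) and (11) give
$$\big(\sigma X_3+\tau\psi(r)\big)'\le2\Delta. \tag{12}$$
Second, if $|r|\ge\rho$, then $\theta\tau|\nabla\psi(r)|\ge2C_2\kappa$. Dividing (11) by $\theta\tau|\nabla\psi(r)|$ gives
$$\frac{r^\top w_2}{|r|}\le-\frac{|w|}{2C_2\kappa}\le-\frac{|w|}{\theta}.$$
Together with (10), this yields
$$|r|'\le2\Delta-|X_3'|\qquad\text{whenever }|r|\ge\rho. \tag{13}$$

**Step 4: trapping.** Suppose the trajectory first reaches $\partial\mathcal T$ at fast time $t_f$. We check the hypotheses of Lemma III.4 on $[0,t_f]$. Condition (a) follows from $f_3\le\eta/2$ and $|\Phi|\le\eta/2$. For (b), suppose $\sigma S\le1-\eta$ on an interval of length at most $T_0$. The filter can act there only with $\operatorname{sign}S=-\sigma$. By (12), $\sigma X_3$ decreases by at most $2\Delta T_0+\eta/2\le\eta$.

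Lemma III.4 thus applies, and it gives $N<\Lambda/2$. It also shows that $2\Delta-|X_3'|$ has a negative integral over every interval of length $2T_0$. Over any shorter interval the integral is at most $4\Delta T_0<\rho$. Integrating (13) from the last time at which $|r|\le\rho$ therefore gives $|r|<2\rho$.

Finally, in the original time, (6) and (8) give
$$\delta\,\dot{\hat p}=-\hat p+\bar v^\top r+o(1),\qquad \frac{d}{dt}|q|\le-z_0|q|+5\rho|Z|+o(1).$$
For small $\delta$ these imply $|\hat p|<3\rho$ and $|q|<6|Z|\rho/z_0$. All inequalities defining $\mathcal T$ are strict at $t_f$, a contradiction. The trajectory therefore stays in $\mathcal T\subset\mathcal V$. ∎

**Corollary III.8.** *Let Assumption III.2 hold, take $\mu$ from Theorem III.7, and fix $\alpha_W$ and a continuous nominal feedback $k$. There is $c_0>0$ such that, for every $M\ge1/c_0$, each family below admits one $h\in\mathcal H(\mu,M)$ and one nonempty open set of safe states from which no controller of the family converges to the origin:*

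*(i) all controllers (3) with $Q\succ0$ and $\operatorname{cond}Q\le(c_0M)^2$ for $x\neq0$, including weights that depend on $h$ or on time;*

*(ii) all controllers (4) with $p_0\le(c_0M)^2$;*

*(iii) all controllers (5) with $p_0\le c_0M$.*

*Moreover, no single weight that is continuous and positive definite away from the origin gives convergence on $\mathcal C$ for all $h\in\bigcup_M\mathcal H(\mu,M)$.*

*Proof.* Take a compact neighborhood $\mathcal V$ of $x_*$ on which $b\ne0$. In particular $0\notin\mathcal V$.

For (3), comparing the minimizer with the Euclidean projection of $k$ gives $\kappa=\sqrt{\operatorname{cond}Q}$.

For (4), the unconstrained minimizer $\tilde k$ lies between $k$ and its projection onto the half-space $\{a+bu+\alpha_W(W)\le0\}$. So $\tilde k$ is bounded on $\mathcal V$ independently of $p_0$. The cost minus its value at $\tilde k$ lies between $|u-\tilde k|^2$ and $(1+p_0|b|^2)|u-\tilde k|^2$. With $\tilde k$ as nominal input, we may thus take $\kappa^2=1+p_0\max_{\mathcal V}|b|^2$.

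For (5), take $\kappa=1$ and the nominal input $-p_0b^\top$.

In each case $C_0\kappa\ell\le M$ if $c_0$ is small, and Theorem III.7 applies. The last claim follows because a continuous positive definite weight has bounded condition number on $\mathcal V$. ∎

**Remark III.9.** Proposition III.1 and Corollary III.8(i) match. Under Assumption III.2 and at this rate $\mu$, the least condition number that suffices on $\mathcal H(\mu,M)$ with Sontag's formula is of order exactly $M^2$. With one input there is no such growth. The projection of $u_{son}$ onto $\mathcal U_h(x)$ then lies between $u_{son}$ and the shared input, so $\kappa=1$ suffices for every $M$.

## IV. Multi-input systems and quadrotor hovering

Let $(A,B)$ be controllable, with controllability indices $n_1\ge\dots\ge n_m$. After a feedback transformation the system consists of integrator chains $y_j^{(n_j)}=u_j$. We call $W$ *decoupled* if, in some such coordinates, it is a sum of quadratic forms in the individual chains.

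**Proposition IV.1.** *Suppose $n_1\ge3$ and $n_2\ge2$. Assumption III.2 holds for every quadratic CLF if $m\ge3$, and for every decoupled quadratic CLF if $m=2$.*

*Proof.* The assumption is invariant under feedback transformations. Write $x=\Psi(d/dt)(y_1,\dots,y_m)^\top$. The columns of $\Psi(s)$ form a basis of $\{x:(A-sI)x\in\operatorname{Im}B\}$. Condition (iii) therefore says that $c^\top\Psi(s)$ and $x_*^\top\Psi(s)$ are independent. Let $\mathcal E=\operatorname{Im}\Psi(0)$. By (2), $B^\top$ maps $\mathcal E$ bijectively onto $\mathbb R^m$.

We first show that $\Pi(s)=\Psi(0)^\top\Psi(s)$ is invertible for $\operatorname{Re}s\ge0$. Otherwise some nonzero $z\in\operatorname{Im}\Psi(s)$ is orthogonal to $\mathcal E$. Choose $z_e$ in the complexification of $\mathcal E$ with $B^\top(z+z_e)=0$. Then
$$\operatorname{Re}\,(z+z_e)^*A(z+z_e)=|z|^2\operatorname{Re}s\ge0.$$
This contradicts (2), applied to the real and imaginary parts of $z+z_e\neq0$.

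Choose $c$ with $c^\top\Psi(s)=((1+s)^{n_1-3},0,\dots,0)$. This output has relative degree three. Take $x_*=\Psi(0)(0,\xi)$ with $\xi\in\mathbb R^{m-1}$, so that $c^\top x_*=0$. Condition (iii) becomes $\xi^\top\Pi_2(s)\ne0$ for $\operatorname{Re}s\ge0$, where $\Pi_2$ is $\Pi$ without its first row and column.

Suppose $m\ge3$. Since $\Pi_2(0)\succ0$, the matrix $\Pi_2(s)$ is singular for only finitely many $s$. For $\operatorname{Re}s\ge0$ its left kernel has dimension at most one, because $\Pi(s)$ is invertible. So (iii) excludes finitely many lines of vectors $\xi$. The independence in (ii) excludes at most one more line. Since $n_2\ge2$, the requirement $x_*\notin\operatorname{Im}B$ excludes a proper subspace. As $m-1\ge2$, some $\xi$ remains, and we normalize $x_*$.

Suppose $m=2$ and $W$ is decoupled. Then $\Pi$ is diagonal, which gives (iii). The nonzero row $x_*^\top B$ involves only the second input, while $c^\top A^2B$ involves only the first. This gives (ii). Finally, $x_*\notin\operatorname{Im}B$ because $n_2\ge2$. ∎

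The index condition holds for generic $(A,B)$ with $m\ge2$ and $n\ge2m+1$.

As a concrete case, the planar quadrotor linearized at hover is
$$\ddot y_1=-g\varphi,\qquad \ddot\varphi=u_1,\qquad \ddot y_2=u_2,$$
where $y_1$ is the lateral position, $y_2$ the altitude error, $\varphi$ the roll angle and $g$ the gravitational acceleration. Its indices are $(4,2)$. Every LQR value function with positive diagonal weights is a decoupled CLF, so Proposition IV.1 applies with $y=y_1+\dot y_1$. The state $x_*$ is a hover at the wrong altitude.

For every continuous nominal controller and every continuous positive definite weight, Theorem III.7 gives a smooth convex flight envelope in which the vehicle stays near that altitude from an open set of initial states. It does not settle at an equilibrium: by the proof of Lemma III.4, $\ddot y=-g(\varphi+\dot\varphi)$ oscillates forever with an amplitude bounded below. On the same envelope, the controller of Proposition III.1 converges exponentially from every state. The spatial hover model has indices $(4,4,2,2)$, so the trapping result holds there for every quadratic CLF.

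## V. Conclusions

For linear systems and quadratic CLFs satisfying Assumption III.2, convexity and control sharing do not allow a CBF-QP with a continuous nominal feedback and a continuous positive definite weight to be tuned once for all barriers. At a fixed small decay rate, a shared control of gain $M$ can force a condition number of order $M^2$. The regularized weight of [6] attains this order.

The safe sets in the lower bound are thin and purpose-built, so the result describes the worst case rather than typical constraints. The proof does not cover systems whose controllability indices are all at most two, systems with only one index above one, or two-input systems with a CLF that violates Assumption III.2.
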